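\documentclass[journal]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\anc}{anc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}

\begin{document}

\title{Network Coding Gossip Made Deterministic\\
\large (An Explicit Algorithm with Near-Optimal Time in Connected Undirected Dynamic Networks)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an explicit deterministic network coding algorithm that spreads $k$ messages to all $n$ nodes of a dynamic network in $(1+\eps)(n+k)$ synchronous broadcast rounds. The bound holds for every sequence of connected undirected graphs. For long messages it is optimal up to the factor $1+\eps$. For $L$-bit messages, a packet has $L+O(k^8\eps^{-6}\log(nkL/\eps))$ bits, and all local computation takes polynomial time.

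To our knowledge, earlier algorithms with $O(n+k)$ rounds and an overhead logarithmic in $n$ either use randomness or rely on a table of coefficients with no known efficient construction. Our overhead is larger than theirs as a function of $k$. The main new fact is that, in an undirected network, coding can be restarted every $O(k^2/\eps^2)$ rounds at almost no cost. The algorithm also works without node identifiers, with a larger overhead that is polylogarithmic in $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{T}{his} paper removes the randomness from network coding gossip in connected undirected dynamic networks. In the model of Kuhn, Lynch and Oshman~\cite{KLO}, an adversary picks a new connected graph in every round, and each node broadcasts one packet without knowing its neighbors. Flooding one message takes $n-1$ rounds, so flooding $k$ messages takes $O(nk)$. Deterministic algorithms that only store and forward messages cannot do much better~\cite{DPRSV}.

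Haeupler~\cite{H} proved that random linear network coding (RLNC) needs only $O(n+k)$ rounds, a behavior he called perfect pipelining. His adversary sees the whole state of the network, but it must choose each graph before the next coefficients are drawn. One would like a fixed algorithm that pipelines on \emph{every} sequence of graphs.

Haeupler and Karger~\cite{HK} showed that such an algorithm exists, with headers of $O(k^2\log n)$ bits. Their argument is a union bound over the possible learning histories of the network. The nodes must receive a good table of coefficients as advice, or search for one in superpolynomial time. We give an explicit construction.

\paragraph{Our Results}

Our main result is the following. Section~\ref{sec:model} gives the details of the model.

\begin{theorem}\label{thm:main}
Let $0<\eps\le1$. Suppose that $n$ nodes have distinct $O(\log n)$-bit identifiers, and that each of $k$ numbered $L$-bit messages is initially held by at least one node. There is an explicit deterministic broadcast algorithm with packets of
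\[
L+O\bigl(k^8\eps^{-6}\log(nkL/\eps)\bigr)
\]
bits such that, on every sequence of connected undirected graphs, all nodes decode all messages within $(1+\eps)(n+k)$ rounds. After a polynomial-time setup, each packet is created or processed in time polynomial in $k$, $L$, $1/\eps$ and $\log n$.
\end{theorem}

For long messages, even a static path requires $n+k-2$ rounds (Lemma~\ref{lem:lower}). Thus an adversary that rewires the network arbitrarily, knowing the entire future behavior of the algorithm, gains only a factor $1+\eps$ over one that leaves the nodes on a line.

The proof has two parts. The first is an explicit code that behaves like a generic linear code when few packets are involved. This part adapts the recent method of Chatterjee, Ghosh, Gurjar, Raj and Thierauf~\cite{CGGRT}. Its overhead is quadratic in the number of packets involved. In ordinary coded gossip that number can be of order $nk$.

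The second part is our main contribution. We show that no packet needs to depend on more than $O(k^3/\eps^3)$ other packets, however large the network is. Our nodes periodically stop forwarding everything they have not decoded. This seems wasteful, since the adversary can spread packets so thinly that nobody decodes before a restart. We prove that it can do so only while many useful packets are being received, which cannot last long.

The result has two limitations. Its overhead grows as $k^8$, compared with $k$ for RLNC and $k^2$ for the nonconstructive algorithm of~\cite{HK}. Also, we do not derandomize the bounds of~\cite{H} for directed graphs or for general isoperimetric number.

\section{Background and Related Work}

Network coding was introduced by Ahlswede, Cai, Li and Yeung~\cite{ACLY}. Li, Yeung and Cai~\cite{LYC} showed that generic linear codes suffice for multicast. Koetter and M\'edard~\cite{KM} described linear codes by treating their coefficients as indeterminates, and Ho et al.~\cite{Ho} showed that random values can be substituted. Deb, M\'edard and Choute~\cite{DMC} analyzed the resulting gossip protocol on the complete graph. The projection analysis of~\cite{H} extended their result to general dynamic networks.

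Coding is needed in this setting. Dutta et al.~\cite{DPRSV} proved that token forwarding takes $\Omega(nk/\log n)$ rounds against an adversary that sees the current transmissions. This applies to every deterministic forwarding algorithm. Haeupler and Kuhn~\cite{HKu} extended the bound to several related models.

\paragraph{Deterministic Network Codes}

For a known network, an optimal multicast code can be constructed in deterministic polynomial time~\cite{Jaggi}. Ho, Jaggi, Vyetrenko and Xia~\cite{HJVX} gave zero-error codes for unknown networks. Their construction for general rates has complexity exponential in the network parameters.

The algebraic obstacle is closely related to derandomizing the determinant test for perfect matchings. Chatterjee et al.~\cite{CGGRT} placed bipartite matching in NC by adapting the Wronskian argument behind the subspace designs of Guruswami and Kopparty~\cite{GK}. Kopparty and Saraf~\cite{KS} gave a simpler variant. Koana and Kumabe~\cite{KK} constructed almost multilinear representations of gammoids, the matroids defined by disjoint paths, in deterministic polynomial time. Lemma~\ref{lem:decode} below belongs to this line of work, and we claim no novelty for its method. These constructions use blocks whose size is polynomial in the size of the whole graph. The purpose of our protocol is to avoid that dependence.

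\paragraph{Organization}

Section~\ref{sec:algorithm} describes the algorithm and Section~\ref{sec:technique} develops the tools for analyzing it. Section~\ref{sec:model} specifies the network model. Section~\ref{sec:results} proves Theorem~\ref{thm:main}, and Section~\ref{sec:extensions} extends it. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{The Algorithm}\label{sec:algorithm}

The algorithm uses the following parameters, none of which depends on $n$:
\begin{gather*}
a=\lceil 3/\eps\rceil+1,\qquad m=ak,\qquad \tau=2amk,\\
s=m\tau,\qquad N=k(s+1).
\end{gather*}
Time is divided into \emph{epochs} of $\tau$ rounds.

\subsection{The Packet Graph}

Every packet $p$ is computed from a set $\pa(p)$ of \emph{parents}, which are messages or packets of earlier rounds. The \emph{packet graph} is the directed acyclic graph on the messages and packets with an arc to each packet from each of its parents. For a vertex set $P$, let $\anc(P)$ consist of $P$ and all its ancestors. We say \emph{vertex} for this graph and \emph{node} for the network.

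Assign an indeterminate $\xi_{x,p}$ to each arc $(x,p)$, and let $\K$ be the field of rational functions in these indeterminates over $\mathbb{Q}$. Define \emph{generic coefficient vectors} in $\K^k$ by
\[
c(i)=e_i,\qquad c(p)=\sum_{x\in\pa(p)}\xi_{x,p}\,c(x),
\]
where $i$ is a message, $e_i$ is the $i$th unit vector and $p$ is a packet. Write $\spn{P}$ for the span of the vectors $c(x)$ with $x\in P$.

Nodes never write down these vectors. They need only dimensions, and $\dim\spn{P}$ is the maximum number of vertex-disjoint paths from the messages to $P$ (Appendix~\ref{app:paths}). It can be found by a maximum flow computation on $\anc(P)$.

\subsection{The Payloads}

Let the identifiers lie in $\{1,\dots,U\}$, where $U=n^{O(1)}$. Give message $i$ the label $i$. Give the packet sent by node $v$ in round $t$ the label $k+(t-1)U+v$. We use at most $2(U+k)$ rounds, so all labels are at most $\Lambda=k+2U(U+k)$.

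Let $q$ be the least prime above $(\Lambda+1)(L+N^2)$, and set
\[
\ell=\lceil L/\log_2q\rceil,\qquad \delta=\ell+N^2.
\]
For a vertex $x$, let $\gamma_x\in\F_q$ be its label and let $\beta_x=\delta\gamma_x$. We use only the following property of these choices:
\begin{quote}
$(\ast)$ The $\gamma_x$ are distinct and nonzero. The points $\beta_x+j$, over all $x$ and $0\le j<\delta$, are distinct.
\end{quote}

Each vertex $x$ has a \emph{payload} $f_x\in\F_q[z]$. A message is encoded as the coefficient list of a polynomial of degree less than $\ell$. The payload of a packet $p$ is the unique polynomial of degree less than $\delta$ satisfying
\begin{equation}\label{eq:code}
\sum_{x\in\pa(p)\cup\{p\}}\gamma_x^{\,j}f_x(\beta_p+j)=0
\qquad(0\le j<\delta).
\end{equation}
The sender obtains it from the payloads of the parents by interpolation.

\begin{lemma}\label{lem:decode}
Suppose $|\anc(P)|\le N$ and $e_i\in\spn{P}$. Then message $i$ can be computed by Gaussian elimination from the payloads of $P$ and the labeled graph on $\anc(P)$.
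\end{lemma}

\subsection{The Protocol}

Each node $v$ maintains three sets.
\begin{itemize}
\item Its \emph{store} $Z_v$ consists of its initial messages and all packets it has ever accepted.
\item Its \emph{decoded set} is $D_v=\{i:e_i\in\spn{Z_v}\}$.
\item Its \emph{active set} $A_v$ consists of the messages in $D_v$ and the packets it has accepted in the current epoch.
\end{itemize}
The node is \emph{overloaded} in a round if, at the start of that round, $\anc(A_v)$ contains at least $s$ packets. In each round it does the following.
\begin{enumerate}
\item Unless overloaded, it creates a packet $p$ with $\pa(p)=A_v$. It broadcasts $f_p$ together with the labeled graph on $\anc(\{p\})$.
\item It examines the distinct packets it receives in order of their labels. It \emph{accepts} a packet $p'$ if $c(p')\notin\spn{Z_v}$, and then updates its three sets at once. Otherwise it \emph{rejects} $p'$.
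\end{enumerate}
A packet with no parents has coefficient vector zero and is always rejected.

Packets from earlier epochs remain in the store and help the node decode, but they are never used as parents again. Consequently, \emph{every proper ancestor of a packet is either a message or a packet of the same epoch that some node has accepted}.

The vectors of a store are linearly independent. Hence a store has at most $k$ elements, and there are at most $nk$ acceptances in the whole execution.

\begin{lemma}\label{lem:resources}
Every node $v$ can compute the messages in $D_v$ at all times. The packet size and local running time are as stated in Theorem~\ref{thm:main}.
\end{lemma}

\section{Our Technique}\label{sec:technique}

\subsection{Previous Approaches}

Projection analysis~\cite{H} fixes a dual vector $\mu$ and follows the set of nodes whose spaces are not contained in $\mu^\perp$. This set grows like a flooded rumor. Once it contains every node, for every $\mu\ne0$, all nodes can decode.

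This does not directly help within one epoch. When $\tau$ is much smaller than $n$, different dual vectors may reach different nodes, and what those nodes have learned stops spreading when the epoch ends.

A second argument counts useful receptions. Dutta et al.~\cite{DPRSV} analyzed a forwarding protocol, started from a well-mixed state, by grouping nodes with equal token sets and counting the exchanges between groups. A variant of this idea will tell us which projections to follow.

\subsection{Projection Analysis with Hindsight}

Let $Y_v=\spn{A_v}$ be the \emph{space} of node $v$. It can only grow during an epoch. Since $Y_v\subseteq\spn{Z_v}$, we have $e_i\in Y_v$ exactly when $i\in D_v$.

\begin{definition}
A node $v$ \emph{escapes} a subspace $W\subseteq\K^k$ if $Y_v\not\subseteq W$. A packet $p$ \emph{fails for} $W$ if $\spn{\pa(p)}\not\subseteq W$ but $c(p)\in W$.
\end{definition}

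Escaping $\mu^\perp$ is the notion of knowing $\mu$ from~\cite{H}. The next lemma is the standard general position property of a generic code~\cite{LYC}. It takes the place of a bound on the failure probability.

\begin{lemma}\label{lem:generic}
(a) Let $p$ be a packet. Let $P$ consist of messages and of packets other than $p$ sent no later than $p$. If $c(p)\in\spn{P}$, then $\spn{\pa(p)}\subseteq\spn{P}$.

(b) For every subspace $W\subseteq\K^k$, at most $k-1$ packets fail for $W$.
\end{lemma}

\begin{IEEEproof}
(a) Let $\K_0$ be the subfield generated by all indeterminates other than the $\xi_{x,p}$. The vectors of $P$ and of $\pa(p)$ lie in $\K_0^k$. In particular, $\spn{P}^\perp$ has a basis in $\K_0^k$. Each vector $\mu$ of this basis satisfies
\[
0=c(p)\cdot\mu=\sum_{x\in\pa(p)}\xi_{x,p}\,\bigl(c(x)\cdot\mu\bigr).
\]
The $\xi_{x,p}$ are linearly independent over $\K_0$, so every $c(x)\cdot\mu$ is zero. Hence every $c(x)$ lies in $\spn{P}$.

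(b) If any packet fails, then $\dim W\le k-1$. Order the failing packets by round, breaking ties arbitrarily. For each one, the span of its predecessors lies in $W$ and therefore does not contain the span of its parents. By (a), its vector is outside the span of its predecessors. So the failing packets have independent vectors in $W$.
\end{IEEEproof}

Part (b) holds for all subspaces at once. We may therefore choose $W$ late in an epoch and use it to analyze earlier rounds.

\subsection{Old Packets Do Not Block New Ones}

A node decides whether to accept a packet by looking at its whole store, but it forwards only its active set. One might fear that old packets cause it to reject information it needs to forward. The next lemma rules this out. The reason is that different epochs meet only at the message vertices.

\begin{lemma}\label{lem:fresh}
Let $p$ be a packet of the current epoch. At any moment, $c(p)\in\spn{Z_v}$ implies $c(p)\in Y_v$.
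\end{lemma}

For a given round, write $Y_v$ and $Y'_v$ for the spaces at its start and end. Spaces at the end of an epoch are taken before the active sets are reset.

\begin{corollary}\label{cor:receive}
If $v$ receives the packet $p$ of $u$, then $c(p)\in Y'_v$. If $v$ rejects $p$, then moreover $Y_u\subseteq Y'_v$.
\end{corollary}

\begin{IEEEproof}
An accepted packet joins $A_v$. If $p$ is rejected, Lemma~\ref{lem:fresh} puts $c(p)$ in the span of the active set of $v$ at that moment. This set does not contain $p$, so Lemma~\ref{lem:generic}(a) applies to it.
\end{IEEEproof}

\section{Network Model and Communication Framework}\label{sec:model}

\paragraph{The Network}

The node set $V$ is fixed and has size $n\ge2$. In round $t$ the network is a connected undirected graph $G(t)$ on $V$. Degrees are unrestricted, and consecutive graphs need not share any edges.

\paragraph{The Adversary}

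Our bounds hold for every sequence $G(1),G(2),\dots$. The adversary may therefore know the algorithm and the messages, and it may have unlimited computing power.

\paragraph{Communication}

Rounds are synchronous and all nodes start together. In each round a node chooses at most one packet, without knowing $G(t)$. All its neighbors in $G(t)$ receive that packet.

\paragraph{Initial Knowledge}

The messages are numbered $1,\dots,k$. Each is placed, with its number, at an arbitrary nonempty set of nodes. Nodes know $k$, $L$, $\eps$, the bound $U$ and their own identifiers. A node knows that it is done when $|D_v|=k$, but it keeps broadcasting.

\section{Applications and Results}\label{sec:results}

Fix a message $i$. We say that $v$ \emph{holds} $i$ if $i\in D_v$, and that it \emph{decodes} $i$ in the round in which $i$ enters $D_v$.

\subsection{Few Acceptances Give a Small Cover}

The nodes that do not hold $i$ may have many different spaces. A single round with little activity shows that a few subspaces contain all of them. This is where we use that the graph is undirected.

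\begin{lemma}\label{lem:cover}
Consider a round in which no node is overloaded, no node decodes $i$, and there are $r$ acceptances. There is a family $\mathcal W$ of at most $2r$ subspaces such that:
\begin{enumerate}
\item no member of $\mathcal W$ contains $e_i$;
\item if $v$ does not hold $i$, then $Y_v$ is contained in a member of $\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Whenever a node $w$ accepts a packet $p$ in this round, list the two spaces $Y'_w$ and $\spn{\pa(p)}$. Let $\mathcal W$ consist of the listed spaces that do not contain $e_i$.

Let $v$ be a node that does not hold $i$. If $v$ accepts a packet, then $Y_v\subseteq Y'_v$. Also $Y'_v\in\mathcal W$, because $v$ does not decode $i$.

Otherwise $v$ is \emph{idle}, meaning that it accepts nothing in this round. Let $Q$ be its connected component in the subgraph induced by the idle nodes. The space of an idle node does not change. Adjacent idle nodes reject each other's packets, so by Corollary~\ref{cor:receive} they have equal spaces. Thus all nodes of $Q$ have space $Y_v$.

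Some node holds $i$, so $Q\ne V$. Choose an edge $\{u,w\}$ with $u\in Q$ and $w\notin Q$. Then $w$ is not idle. Since $u$ rejects the packet of $w$, we have $Y_w\subseteq Y_v$. So $w$ does not hold $i$. It does not decode $i$ either, and hence $Y'_w\in\mathcal W$.

If $w$ accepts the packet of $u$, then $Y_v=Y_u$ is itself in $\mathcal W$. If $w$ rejects it, then $Y_v=Y_u\subseteq Y'_w$.
\end{IEEEproof}

\subsection{Progress in an Epoch}

By Lemma~\ref{lem:cover}, a node that escapes every member of $\mathcal W$ at the start of that round must hold $i$. Because $\mathcal W$ is small, in most earlier rounds no packet fails for any of its members. In those rounds, the property of escaping all members spreads like a single rumor.

\begin{lemma}\label{lem:epoch}
Consider the first $t\le\tau$ rounds of an epoch, and suppose that some node does not hold $i$ after them. Let $C$ be the number of nodes that decode $i$ in these rounds, and let $R$ be the number of acceptances in them. Then
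\[
C+R/m\ \ge\ t-2mk.
\]
\end{lemma}

\begin{IEEEproof}
If a node is overloaded in one of these rounds, then at least $s$ packets have been accepted in this epoch. In that case $R/m\ge\tau\ge t$. So assume that no node is overloaded.

Call a round \emph{quiet} if nobody decodes $i$ in it and it has fewer than $m$ acceptances. Every other round contributes at least $1$ to $C+R/m$. We may therefore assume that there is a quiet round. Let $t^*\le t$ be the last one, and let $\mathcal W$ be its family from Lemma~\ref{lem:cover}. Then $|\mathcal W|\le2(m-1)$.

For $0\le j<t^*$, let $S_j$ be the set of nodes that escape every member of $\mathcal W$ after $j$ rounds of the epoch. These sets are increasing. By property 1, $S_0$ contains all nodes that hold $i$ at the start of the epoch, so it is nonempty. By property 2, every node of $S_{t^*-1}$ holds $i$ after $t^*-1$ rounds. In particular, no $S_j$ equals $V$.

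Suppose that no packet of round $j<t^*$ fails for a member of $\mathcal W$. By connectivity, some $u\in S_{j-1}$ has a neighbor $v\notin S_{j-1}$ in that round. The vector of the packet of $u$ lies outside every member of $\mathcal W$. By Corollary~\ref{cor:receive}, $v\in S_j$.

By Lemma~\ref{lem:generic}(b), this applies to all but at most $2(m-1)(k-1)$ of the rounds before $t^*$. The number of nodes that decode $i$ in the rounds before $t^*$ is therefore at least
\begin{align*}
|S_{t^*-1}|-|S_0|&\ge t^*-1-2(m-1)(k-1)\\
&\ge t^*-2mk.
\end{align*}
None of the $t-t^*$ rounds after $t^*$ is quiet. Adding their contributions proves the lemma.
\end{IEEEproof}

\subsection{The Stopping Time}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:resources}, it remains to bound the number of rounds.

First suppose $\tau\le n+k$. Assume that after $T$ rounds some node does not hold message $i$. At most $n-2$ nodes have decoded $i$, and there have been at most $nk$ acceptances. Summing Lemma~\ref{lem:epoch} over the epochs, including a last partial one, gives
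\[
T-2mk\lceil T/\tau\rceil\le n-2+n/a.
\]
Since $2mk=\tau/a$, it follows that
\begin{align*}
T(1-1/a)&\le n-2+(n+\tau)/a\\
&\le(n+k)(1+2/a)-2.
\end{align*}
We have $(a+2)/(a-1)\le1+\eps$, so $T\le(1+\eps)(n+k)-2$. Thus no message is missing anywhere after $\lfloor(1+\eps)(n+k)\rfloor$ rounds.

Now suppose $\tau>n+k$. Then $nk<s$, so no node is ever overloaded. We show that the algorithm finishes within $n+k-2$ rounds, all of which lie in the first epoch. If not, let $W\ne\K^k$ be the space of an unfinished node $v$ after these rounds. Some $e_i$ is outside $W$, so some node escapes $W$ initially. The node $v$ does not escape $W$ during these rounds. Hence each round without a failure for $W$ enlarges the set of nodes that escape $W$. There are at least $n-1$ such rounds by Lemma~\ref{lem:generic}(b). So all $n$ nodes escape $W$, a contradiction.
\end{IEEEproof}

The following standard bound shows that the stopping time is nearly optimal.

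\begin{lemma}\label{lem:lower}
Suppose that a node has at most $2^{L+H}$ possible transmissions per round, counting silence. On a static path with all messages at one end, every deterministic algorithm needs at least $n-2+\lceil kL/(L+H)\rceil$ rounds. If $L>(k-1)H$, this is $n+k-2$.
\end{lemma}

\section{Extensions}\label{sec:extensions}

Each result below keeps the model of Section~\ref{sec:model}, except for the changes it states. All the algorithms are explicit and deterministic and use polynomial local computation.

\subsection{Anonymous Networks}

RLNC does not need identifiers, and our algorithm can also do without them. The ancestry of a packet is short enough to serve as its label.

\begin{lemma}\label{lem:anonymous}
Suppose that the nodes have no identifiers and know a bound $U$ with $n\le U\le n^{O(1)}$. The stopping time $(1+\eps)(n+k)$ can still be achieved, with packets of $L+O\bigl((k/\eps)^{O(1)}\log^2(nL)\bigr)$ bits.
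\end{lemma}

\subsection{Weaker and Stronger Connectivity}

\begin{lemma}\label{lem:blocks}
Let $B$ be known. Instead of connectivity in every round, assume that the union of any $B$ consecutive graphs is connected. Then $(1+\eps)B(n+k)$ rounds suffice, with packets of $L+O(k^8\eps^{-6}\log(nkLB/\eps))$ bits.
\end{lemma}

\begin{lemma}\label{lem:kappa}
Let $\kappa$ be known, and assume that every $G(t)$ is $\kappa$-vertex-connected. Then $\lceil(1+\eps)(n/\kappa+k)\rceil$ rounds suffice, with packets of $L+O(\kappa^4k^8\eps^{-6}\log(nkL/\eps))$ bits.
\end{lemma}

\subsection{A Prescribed Packet Size}

Flooding an $F$-bit file in pieces of $b$ bits takes $O(n+nF/b)$ rounds. Haeupler and Karger~\cite{HK} observed that coding makes the gain from larger packets superlinear. We obtain such a gain explicitly.

\begin{corollary}\label{cor:file}
Suppose that $n$ and $F$ are known and that $b\ge c_0\log n$ for a sufficiently large constant $c_0$. An $F$-bit file held by one node can be delivered to all nodes, using $b$-bit packets, in
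\[
O\left(n+\frac Fb+\frac{nF\log^{1/8}(nb)}{b^{9/8}}\right)
\]
rounds.
\end{corollary}

\section{Conclusions and Open Questions}

In connected undirected dynamic networks, an explicit deterministic algorithm pipelines almost perfectly, with an overhead that is logarithmic in the number of nodes. The reason is that coded packets need only short histories. Up to a small loss per epoch, each round is paid for either by a node that decodes a given message or by many useful receptions.

Three questions remain. First, is there an explicit algorithm with comparable overhead for strongly connected directed graphs? The proof of Lemma~\ref{lem:cover} does not apply there. Second, can the dependence on $\kappa$ be removed from the overhead in Lemma~\ref{lem:kappa}? This would be a step towards the isoperimetric bound of~\cite{H}. Third, can a deterministic algorithm achieve $O(n+k)$ rounds with an overhead nearly linear in $k$?

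\appendices

\section{Preliminaries: Ranks and Disjoint Paths}\label{app:paths}

A vertex set $X$ \emph{separates} $P$ if it meets every directed path from a message to $P$. Paths with a single vertex count, so $X$ contains every message in $P$. Menger's theorem says that the minimum size of such a set equals the maximum number of vertex-disjoint paths from the messages to $P$. The following fact is classical; see Lindstr\"om~\cite{Lin}.

\begin{lemma}\label{lem:paths}
(a) If $X$ separates $\{x\}$, then $c(x)\in\spn{X\cap\anc(\{x\})}$.

(b) The minimum size of a set separating $P$ is $\dim\spn{P}$.
\end{lemma}

\begin{IEEEproof}
(a) This is immediate if $x\in X$. Otherwise $x$ is a packet and $X$ separates each of its parents. The claim follows by induction on the round.

(b) Let $r$ be the minimum size. By (a), $\dim\spn{P}\le r$. Take $r$ disjoint paths from the messages to $P$. Substitute $1$ for the indeterminates on their arcs and $0$ for all others. The vectors of their endpoints have polynomial entries and become $r$ distinct unit vectors. So they were independent before the substitution.
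\end{IEEEproof}

\section{Proofs}\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:decode}]
The payloads of $P$ are linear functions of the message polynomials, and the labeled graph determines these functions. It suffices to show that $f_i=0$ whenever all payloads of $P$ are zero. Every solution of the linear system then gives the correct $f_i$. Suppose instead that all payloads of $P$ vanish and $f_i\ne0$.

Let $r=\dim\spn{P}=\dim\spn{P\cup\{i\}}$. By Lemma~\ref{lem:paths}, some set $X$ of size $r$ separates $P\cup\{i\}$. In particular, $i\in X$. There are also $r$ disjoint paths from the messages to $P$. Each meets $X$, so each meets it exactly once and together they cover it. For $x\in X$, let $\pi_x$ be the part of its path that starts at $x$.

Let $\Gamma$ be the set of vertices that have a path to $P$ containing no vertex of $X$. This set contains no messages, and all parents of its vertices lie in $\Gamma\cup X$. Every vertex of $\pi_x$ other than $x$ lies in $\Gamma$. Put
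\[
S=\{x\in\Gamma\cup X:f_x\ne0\},\qquad\sigma=|S|.
\]
Then $i\in S$, and $\sigma\le N$ because $\Gamma\cup X\subseteq\anc(P)$.

Call $p\in\Gamma$ \emph{live} if $\pa(p)\cup\{p\}$ meets $S$. Every vertex of $S\cap\Gamma$ is live. For $x\in S\cap X$, the path $\pi_x$ starts with a nonzero payload and ends with a zero one. Its first vertex with zero payload is live and is not in $S$. The paths are disjoint, so there are at least $\sigma$ live vertices in total.

As in the Wronskian arguments of~\cite{GK,CGGRT,KS}, we now compare the degree of a determinant with its number of roots. Consider the $\sigma\times\sigma$ matrix
\[
M(z)=\bigl(\gamma_x^{\,h}f_x(z+h)\bigr)_{0\le h<\sigma,\ x\in S}.
\]
Its determinant has degree at most $d=\sum_{x\in S}\deg f_x$. The coefficient of $z^d$ is the product of the leading coefficients of the $f_x$ and the Vandermonde determinant of the $\gamma_x$. It is nonzero by $(\ast)$. Since $S$ contains a message,
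\[
d\le(\sigma-1)(\delta-1)+\ell-1.
\]

Let $p$ be live and let $0\le j\le\delta-\sigma$. Define a vector $w$ indexed by $S$ by setting $w_x=\gamma_x^{\,j}$ for $x\in\pa(p)\cup\{p\}$ and $w_x=0$ otherwise. Then $w\ne0$. The vertices of $\pa(p)\cup\{p\}$ outside $S$ have zero payload. Hence entry $h$ of $M(\beta_p+j)w$ is the left side of \eqref{eq:code} at index $j+h\le\delta-1$, which is zero. So $\beta_p+j$ is a root of $\det M$.

These roots are distinct by $(\ast)$. Therefore
\[
\sigma(\delta-\sigma+1)\le(\sigma-1)(\delta-1)+\ell-1.
\]
This says that $\delta-\ell\le\sigma^2-2\sigma<N^2$, contrary to the choice of $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:resources}]
Overloaded nodes do not send. So for every packet $p$, the set $\anc(\{p\})$ contains at most $s$ packets. A store has at most $k$ elements, which gives $|\anc(Z_v)|\le ks+k=N$. By Lemma~\ref{lem:decode} and induction on time, each node can compute the messages in $D_v$, and hence the payload it has to send.

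A packet has at most $2k$ parents, so its graph takes $O(sk\log\Lambda)$ bits. Its payload, written as one integer, takes
\[
\lceil\delta\log_2q\rceil\le L+(N^2+1)\log_2q+1
\]
bits. We have $N=O(k^4/\eps^3)$. By Bertrand's postulate, $q$ is polynomial in $n$, $k$, $L$ and $1/\eps$. This gives the packet size.

The setup consists of finding $q$ by trial division. All remaining work consists of maximum flows, polynomial evaluation and interpolation, and Gaussian elimination, on inputs of size polynomial in $N$, $L$ and $\log q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:fresh}]
Write $Z_v=P_0\cup P_1$, where $P_1$ consists of the packets of the current epoch and $P_0$ is the rest. Let $X$ be a minimum set separating $Z_v\cup\{p\}$. By Lemma~\ref{lem:paths} and the hypothesis, $|X|=\dim\spn{Z_v}$ and $\spn{Z_v}\subseteq\spn{X}$. Hence the vectors of $X$ form a basis of $\spn{Z_v}$.

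Split $X$ into its messages $J$, its packets $X_0$ from earlier epochs, and its packets $X_1$ from the current epoch. Then $J\subseteq D_v$. The ancestors of a packet are messages or packets of its own epoch, so Lemma~\ref{lem:paths}(a) gives
\[
\spn{P_0}\subseteq\spn{J\cup X_0},\qquad
\spn{P_1\cup\{p\}}\subseteq\spn{J\cup X_1}.
\]
Write $c(p)=y_0+y_1$ with $y_0\in\spn{P_0}$ and $y_1\in\spn{P_1}$. Then $y_0=c(p)-y_1$ lies in both $\spn{J\cup X_0}$ and $\spn{J\cup X_1}$. The vectors of $X$ are independent, so the intersection of these two spaces is $\spn{J}$. Thus $c(p)\in\spn{J\cup P_1}\subseteq Y_v$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:lower}]
Consider the node at distance $d\ge1$ from the source. By induction on $t$, its state after $t$ rounds is determined by the first $\max\{0,t-d+1\}$ transmissions of the source. The node at distance $n-1$ must distinguish $2^{kL}$ inputs. Hence $(t-n+2)(L+H)\ge kL$.
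\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:anonymous}]
Regard two packets as the same vertex if they have the same round and the same set of parents. Encode a packet $p$ as follows. Number the messages $1,\dots,k$. Then number the packets of $\anc(\{p\})$ in order of round, breaking ties lexicographically by the sorted lists of their parents' numbers. Write down the round and the parent list of each packet in this order.

This encoding depends only on $p$ and determines $p$. It also determines the encodings of all ancestors of $p$, so a node can recognize common ancestors of different packets. After padding, all messages and packets have distinct names of
\[
\lambda=O\bigl(s(k\log(s+k)+\log(U+k))\bigr)
\]
bits.

Let $r$ be the least prime above $L+N^2$. Use the field $\F_r[y]/(g)$, where $g$ is irreducible of degree $\lambda+1$. Such a polynomial can be found deterministically in time polynomial in $r$ and $\lambda$~\cite{Shoup}. Define $\ell$ and $\delta$ as before, with $q=r^{\lambda+1}$. For a vertex $x$ with name $b_1\cdots b_\lambda$, set
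\[
\beta_x=\sum_{j=1}^{\lambda}b_jy^j,\qquad\gamma_x=1+\beta_x.
\]
Since $\delta<r$, property $(\ast)$ holds. The overhead is $O(N^2\lambda\log r)$ bits.

The analysis is unchanged. All senders of a packet $p$ have the same space $\spn{\pa(p)}$, and a failing packet belongs to just one round. A node examines each distinct received packet once, so a packet it rejects is not in its active set, as Corollary~\ref{cor:receive} requires.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:blocks}]
Divide time into blocks of $B$ rounds and let an epoch consist of $\tau$ blocks. Enlarge the label range by a factor $B$, and keep $m$, $s$ and $N$.

Lemma~\ref{lem:cover} holds for a block, with $Y_v$ and $Y'_v$ taken at its start and end and with components taken in the union graph. Indeed, a node that accepts nothing in the block has the same space throughout it. Each edge used in the proof is present in some round of the block, and Corollary~\ref{cor:receive} applies in that round.

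Similarly, consider a block with no failure for any member of a family $\mathcal W$. If the set of nodes escaping all members is nonempty and proper at its start, then an edge leaves this set in some round, and the set grows. The proofs of Lemma~\ref{lem:epoch} and Theorem~\ref{thm:main} now apply with blocks in place of rounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:kappa}]
Take $m=ak\kappa$ and define $\tau$, $s$ and $N$ from $m$ as before. Then $N=O(\kappa^2k^4/\eps^3)$, which gives the packet size. We claim that Lemma~\ref{lem:epoch} becomes
\[
C/\kappa+R/m\ge t-2mk.
\]

Overload is handled as before. Call a round quiet if fewer than $\kappa$ nodes decode $i$ in it and it has fewer than $m$ acceptances. Every other round contributes at least $1$ to the left side. In the last quiet round $t^*$, delete the nodes that decode $i$. The remaining graph is connected and contains a holder of $i$. The proof of Lemma~\ref{lem:cover}, applied to this graph, gives at most $2(m-1)$ subspaces that avoid $e_i$ and cover the spaces $Y_v$ of all nodes that still lack $i$ after the round.

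Hence every node of $S_{t^*-1}$ holds $i$ after round $t^*$, and no $S_j$ equals $V$. In a round without failures, all neighbors of $S_{j-1}$ join $S_j$. Since $S_j\ne V$, at least $\kappa$ of them are new. So at least $\kappa(t^*-2mk)$ nodes decode $i$ in the first $t^*$ rounds, and the claim follows.

Suppose $\tau\le n/\kappa+k$ and a message is missing after $T$ rounds. Summing over epochs gives
\[
T(1-1/a)<(n/\kappa+k)(1+2/a),
\]
so $T<(1+\eps)(n/\kappa+k)$. If instead $\tau>n/\kappa+k$, then $nk<s$ and no node is overloaded. The last paragraph of the proof of Theorem~\ref{thm:main} then gives at most $\lceil(n-1)/\kappa\rceil+k-1<\tau$ rounds.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:file}]
Apply Theorem~\ref{thm:main} with $\eps=1$, $L=\lfloor b/2\rfloor$ and
\[
k=\min\bigl\{n,\lfloor c_1(b/\log(nb))^{1/8}\rfloor\bigr\}.
\]
For a small enough constant $c_1$, the overhead is at most $b/2$. For large enough $c_0$, we have $k\ge1$. One run delivers $kL$ bits in at most $4n$ rounds, and $\lceil F/(kL)\rceil$ consecutive runs deliver the file.
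\end{IEEEproof}

\end{document}
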